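# Covariance Rank and Convex Approximation in Probabilistic Constrained Programming with a Normal Technology Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint probabilistic constraint with $r$ linear inequalities, jointly normal coefficients and level $1/2\le p<1$ is considered. Its feasible set is known to be convex if the covariance matrices of the slack vectors at different decisions are proportional. Here these matrices span a space of dimension $d$. If they are positive definite, with relative condition number at most $\kappa$, then $O(\kappa\log^2(2r)/\sqrt\varepsilon)^{d-1}$ convex sets approximate the feasible set from inside, within a factor $1+\varepsilon$ in $-\log p$. An example shows that the exponent $(d-1)/2$ of $1/\varepsilon$ is optimal. For fixed $d$, independent nondegenerate rows and a constant right-hand side, an algorithm over polytopes attains the same exponent. Under the strong exponential time hypothesis no algorithm has a smaller one. The portfolio problem of Prékopa, Yoda and Subasi is shown to be NP-hard, already for two periods, once their proportionality assumptions are dropped.

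## 1 Introduction

We study the stochastic programming problem

$$\begin{aligned}&\text{minimize}\ \ c^\top x\\ &\text{subject to}\ \ h(x)=\mathbb P(Tx\le b)\ge p,\quad x\in X,\end{aligned}\tag{1.1}$$

where $X\subset\mathbb R^n$, $T$ is an $r\times n$ matrix and $1/2\le p<1$. The entries of $(T,b)$ are jointly normal, and some of them may be constant. We write

$$M(p)=\{x\in\mathbb R^n\mid h(x)\ge p\},\qquad F=-\log h,\qquad \rho=-\log p .$$

For one row, the convexity of $M(p)$ goes back to Kataoka [10] and van de Panne and Popp [23]. The basic result for several rows is due to Prékopa.

**Theorem 1.1** ([18]). *If $b$ is constant and the rows of $T$, or its columns, are independent with proportional covariance matrices, then $M(p)$ is convex for every $p\ge1/2$.*

For independent rows with means $\mu_i$ and covariance matrices $C_i$, the function $h$ is a product of row probabilities. Prékopa, Yoda and Subasi [19] call quasi-concave functions uniformly quasi-concave if they rank any two points in the same order. For positive definite $C_i$ and constant $b_i>0$, they prove that the row probabilities have this property near the origin exactly when the $C_i$ are proportional and the vectors $\mu_i/b_i$ coincide. Their approach therefore stops at proportional covariances.

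Without proportionality, convexity has been proved above thresholds for $p$ that depend on the data [7, 16, 22, 25]. Below these thresholds one can divide the risk among independent rows. A grid of such allocations leads to $O(\varepsilon^{-(r-1)})$ cone programs for fixed $r$ and accuracy $\varepsilon$, and piecewise linear approximations are developed in [4]. The probability of a single two-sided normal inequality can be maximized over a polyhedron in polynomial time [17], while problems with discrete distributions are NP-hard [14].

We ask what it costs to go beyond proportionality, and measure the departure from it as follows.

**Definition 1.1** (Covariance rank). *Suppose $\Sigma(x)=\operatorname{Cov}(Tx-b)$ is positive definite for $x\in X$. The covariance rank $d$ is the dimension of the linear span of $\{\Sigma(x)\mid x\in X\}$. The constraint is $\kappa$-conditioned if, for some positive definite $R_0$, all matrices $R_0^{-1/2}\Sigma(x)R_0^{-1/2}$, $x\in X$, have condition number at most $\kappa$.*

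For independent rows with positive definite $C_i$, constant $b$ and $X=\mathbb R^n\setminus\{0\}$, a finite $\kappa$ always exists and $d=\dim\operatorname{span}\{C_1,\dots,C_r\}$. Proportional covariances correspond to $d=1$.

**Definition 1.2** ($\varepsilon$-cover). *Convex sets $K_1,\dots,K_N$ form an $\varepsilon$-cover if*

$$X\cap M\big(p^{1/(1+\varepsilon)}\big)\subset K_1\cup\dots\cup K_N\subset M(p).$$

Thus every point of the cover satisfies $F\le\rho$, and every point of $X$ with $F\le\rho/(1+\varepsilon)$ is covered. We prove three results.

1. Every $\kappa$-conditioned constraint has an $\varepsilon$-cover with $O(\kappa\log^2(2r)/\sqrt\varepsilon)^{d-1}$ members. The rows may be correlated, and the bound does not involve $n$, $p$ or the means. For independent rows it does not involve $r$ either.
2. For every $d\ge2$ and every $p\in[1/2,1)$, there is a constraint with $d$ independent rows that needs $\Omega(\varepsilon^{-(d-1)/2})$ members.
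3. For fixed $d$, independent rows with positive definite $C_i$, constant $b$ and a polytope $X$, approximate feasibility can be decided in time $\varepsilon^{-(d-1)/2}$ times a polynomial. For $d\ge2$ this exponent is optimal under the strong exponential time hypothesis. Exact feasibility is NP-hard for two rows.

We know of no earlier approximation bound in terms of $d$, and of no earlier hardness result for (1.1) with two normal rows over a polytope. The exponent resembles the one in Vavasis's algorithm for quadratic programs with few negative eigenvalues [24]. Other borrowed ideas are credited where they are used.

Section 2 contains four lemmas on normal probabilities. Section 3 gives the bounds on covers and the algorithm. In Section 4 we prove the computational lower bounds within the portfolio model of [19].

## 2 Preliminary Results

Let $\Phi$ and $\phi$ be the standard normal c.d.f. and p.d.f. Put $f=-\log\Phi$ and $m=\phi/\Phi$, so that $f'=-m$ and $f''(z)=m(z)(z+m(z))$. We use $\|\cdot\|$ for Euclidean and operator norms, $\preceq$ for the semidefinite order, and set

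$$L=1+\lceil\log_2 r\rceil .$$

The first lemma gives a convex majorant of $f(u/s)$ whose relative error is quadratic in $s-1$.

**Lemma 2.1.** *Let $w(s)=(2s+s^{-2})/3$. On the set $u\ge0$, $s\ge1$, the function $\psi(u,s)=f(u/s)w(s)$ is convex, is nondecreasing in $s$, and satisfies*

$$f(u/s)\le\psi(u,s)\le\big(1+(s-1)^2\big)f(u/s).\tag{2.1}$$

*Proof.* We have $w(1)=1$, $w'(1)=0$ and $0<w''\le2$ on $[1,\infty)$. This gives (2.1) and the monotonicity.

Next we show that

$$f'(z)^2\le2f(z)f''(z)\qquad\text{for }z\ge0.\tag{2.2}$$

The function $(z+2\phi(0))(1-\Phi)-\phi$ vanishes at $0$ and at infinity. Its derivative divided by $\phi$ is $(1-\Phi)/\phi-2\phi(0)$, which is decreasing. Hence the function is nonnegative on $[0,\infty)$.

Also $f\ge1-\Phi$, and the convexity of $z\Phi+\phi$ gives $2(z\Phi+\phi)\ge z+2\phi(0)$. Therefore $2f\cdot(z\Phi+\phi)\ge\phi$, which is (2.2).

Let $(u,s)$ move along a line, and put $z=u/s$ and $a=\dot s/s$. Then $\ddot z=-2a\dot z$. Since $w-sw'=s^{-2}$ and $s^2w''=2s^{-2}$, we obtain

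$$\ddot\psi=wf''\dot z^2-2s^{-2}f'a\dot z+2s^{-2}fa^2 .$$

This quadratic form in $(\dot z,a)$ is nonnegative, by (2.2) and $ws^2\ge1$. □

The other three lemmas are needed for correlated rows. Ehrhard's inequality [5] states that, for a nondegenerate normal measure $\gamma$, the quantity $\Phi^{-1}(\gamma(K))$ is concave under Minkowski combinations of convex sets $K$. The following is a standard consequence.

**Lemma 2.2.** *Let $Y,Y'$ be normal vectors with the same mean and with covariance matrices $S\preceq S'$, where $S'\succ0$. If $\mathbb P(Y'\le0)\ge1/2$, then $\mathbb P(Y\le0)\ge\mathbb P(Y'\le0)$.*

*Proof.* First let $S\succ0$. The function $\Psi(u)=\Phi^{-1}(\mathbb P(Y\le u))$ is finite and concave. Let $v$ be a supergradient at $0$, and let $\xi\sim N(0,S'-S)$. Then

$$\mathbb P(Y'\le0)=\mathbb E\,\Phi(\Psi(\xi))\le\mathbb E\,\Phi(\Psi(0)+v^\top\xi)=\Phi\left(\frac{\Psi(0)}{\sqrt{1+v^\top(S'-S)v}}\right).$$

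The hypothesis forces $\Psi(0)\ge0$, so the right-hand side is at most $\Phi(\Psi(0))$.

For singular $S$, apply this to $(1-t)S+tS'$ and let $t\downarrow0$. The inequality passes to the weak limit because the orthant is closed. □

In the next two lemmas, $Y_1,\dots,Y_k$ are jointly normal vectors in $\mathbb R^r$ with covariance matrices $S_j\succ0$. The weights $\lambda_j>0$ sum to one, and

$$Y=\sum_j\lambda_jY_j,\qquad\bar S=\sum_j\lambda_jS_j .$$

Lemma 2.3 is an inequality of reverse Brascamp–Lieb type. We prove it by the method of Borell [2] and Lehec [12].

**Lemma 2.3.** *If $\Lambda\ge1$ and $\bar S\preceq\Lambda\operatorname{Cov}(Y)$, then*

$$-\log\mathbb P(Y\le0)\le-\Lambda\sum_j\lambda_j\log\mathbb P(Y_j\le0).$$

*Proof.* Let $B$ be a multidimensional standard Brownian motion. The Boué–Dupuis formula [3] states that, for bounded measurable $\chi$,

$$-\log\mathbb E e^{-\chi(B_1)}=\inf_a\mathbb E\left[\chi\Big(B_1+\int_0^1a\,dt\Big)+\frac12\int_0^1\|a\|^2dt\right],\tag{2.3}$$

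where $a$ ranges over square integrable, progressively measurable processes.

Represent the vectors as $Y_j=u_j+A_jB_1$. Put $u=\sum\lambda_ju_j$, $A=\sum\lambda_jA_j$ and $S=AA^\top$. Given processes $a_j$, define

$$v=\sum_j\lambda_jA_ja_j,\qquad a=A^\top S^{-1}v .$$

Then $Aa=v$, and

$$\|a\|^2=v^\top S^{-1}v\le\Lambda v^\top\bar S^{-1}v\le\Lambda\sum_j\lambda_j\|a_j\|^2 .$$

The last step holds because $\bar S^{-1/2}[\sqrt{\lambda_1}A_1,\dots,\sqrt{\lambda_k}A_k]$ has orthonormal rows.

For $c>0$, let $\chi(y)=c\,\mathbf 1\{u+Ay\not\le0\}$ and $\chi_j(y)=(c/\lambda_j)\mathbf 1\{u_j+A_jy\not\le0\}$. Since $Aa=v$ and the orthant is convex,

$$\chi\Big(B_1+\int_0^1 a\,dt\Big)\le\sum_j\lambda_j\chi_j\Big(B_1+\int_0^1 a_j\,dt\Big).$$

Taking infima over the $a_j$ in (2.3) gives

$$-\log\mathbb Ee^{-\chi(B_1)}\le-\Lambda\sum_j\lambda_j\log\mathbb Ee^{-\chi_j(B_1)}.$$

Now let $c\to\infty$. □

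Even when all $S_j$ are equal, $\operatorname{Cov}(Y)$ may be much smaller than $\bar S$. We therefore change the joint distribution before applying Lemma 2.3. The proof combines a norm estimate of Kahan's type [9] with the optimality condition for barycenters of normal distributions [1, 11].

**Lemma 2.4.** *Suppose $R\preceq S_j\preceq(1+\delta)R$ for all $j$, where $R\succ0$ and $0\le\delta\le1/(8L^2)$. Put $t=2L\delta$. There are jointly normal vectors $Y_j'$, each distributed as $Y_j$, such that $Y'=\sum\lambda_jY_j'$ satisfies*

$$\operatorname{Cov}(Y')\succeq\operatorname{Cov}(Y)\qquad\text{and}\qquad\operatorname{Cov}(Y')\succeq(1-t^2)\bar S .$$

*Proof.* We may assume that the means are zero and that $\bar S=I$. Then $\|S_j-I\|\le\delta$. Note that $t\le1/(4L)$.

Let $\mathcal D$ be the set of matrices $\operatorname{Cov}(Y')\succeq(1-t^2)I$ that arise from jointly normal $Y'_j$ with the prescribed marginals. It is compact and convex, because the positive semidefinite block matrices with diagonal blocks $S_j$ form a compact convex set. We shall prove that

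$$\text{for every }W\succ0\text{ there is }S\in\mathcal D\text{ with }\operatorname{tr}(WS)\ge\operatorname{tr}(W\operatorname{Cov}(Y)).\tag{2.4}$$

This suffices. If no member of $\mathcal D$ dominated $\operatorname{Cov}(Y)$, separation would give $W\succeq0$ with $\operatorname{tr}(W\operatorname{Cov}(Y))>\max_{S\in\mathcal D}\operatorname{tr}(WS)$. A small perturbation makes $W$ positive definite, contradicting (2.4).

*Step 1: a linear map.* Fix $W\succ0$, with eigenvalues $w_i$. For symmetric $U$, define $H=\mathcal L(U)$ in an orthonormal eigenbasis of $W$ by

$$H_{il}=\frac{w_l}{w_i+w_l}\,U_{il}.$$

Then $H+H^\top=U$ and $WH$ is symmetric. Hence $H$ has real eigenvalues and is upper triangular in some orthonormal basis. In that basis, $H$ is the strictly upper triangular part of $U$ plus half of its diagonal.

Repeated bisection of the index set writes the strictly upper part as a sum of $\lceil\log_2r\rceil$ matrices. Each consists of submatrices of $U$ on disjoint rows and disjoint columns, so each has norm at most $\|U\|$. Therefore

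$$\|\mathcal L(U)\|\le L\|U\|.\tag{2.5}$$

*Step 2: a fixed point.* Consider the compact convex set of tuples $(V,H_1,\dots,H_k)$ with $0\preceq V\preceq t^2I$, $\|H_j\|\le t$ and $\sum\lambda_jH_j=0$. Define a continuous map on it by

$$\begin{aligned}V'&=\sum_j\lambda_jH_j(I-V)H_j^\top,\\ H_j'&=\mathcal L\big(S_j-I+V'-H_j(I-V)H_j^\top+H_jV+VH_j^\top\big).\end{aligned}$$

Both $V'$ and $H_j(I-V)H_j^\top$ lie between $0$ and $t^2I$, and $\sum\lambda_jH_j'=0$. By (2.5),

$$\|H_j'\|\le L(\delta+t^2+2t^3)\le L\delta+2Lt^2\le t .$$

So the set is mapped into itself, and Brouwer's theorem gives a fixed point. At this point, $S=I-V$ and $P_j=I+H_j$ satisfy

$$P_jSP_j^\top=S_j,\qquad\sum_j\lambda_jP_j=I .$$

Taking $Y_j'=P_j\xi$ with $\xi\sim N(0,S)$ shows that $S\in\mathcal D$.

*Step 3: comparison with $Y$.* Each $P_j$ is self-adjoint for the inner product defined by $W$. Its eigenvalues are positive, since $\|H_j\|<1$. Hence

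$$2Y^\top WY_j\le Y^\top WP_jY+Y_j^\top WP_j^{-1}Y_j .$$

Averaging with the weights $\lambda_j$ and taking expectations gives

$$\operatorname{tr}(W\operatorname{Cov}(Y))\le\sum_j\lambda_j\operatorname{tr}(WP_j^{-1}S_j)=\sum_j\lambda_j\operatorname{tr}(WSP_j^\top)=\operatorname{tr}(WS).$$

This proves (2.4). □

## 3 The Main Results

We begin with a quantitative form of Theorem 1.1. It assumes nothing about the covariances at points outside the set $E$.

**Theorem 3.1.** *Let $0\le\varepsilon\le1$. Put $\delta=\sqrt\varepsilon$ if the rows of $(T,b)$ are independent, and $\delta=\sqrt\varepsilon/(8L^2)$ otherwise. Let $R\succ0$ and $E\subset M(p^{1/(1+\varepsilon)})$. Suppose that for every $x\in E$ some positive multiple of $\Sigma(x)$ lies between $R$ and $(1+\delta)R$. Then $\operatorname{conv}E\subset M(p)$.*

*Proof.* Let $x=\sum\alpha_jx_j$ be a convex combination of points of $E$, with all $\alpha_j>0$. Choose $\tau_j>0$ so that $Y_j=(Tx_j-b)/\tau_j$ has covariance between $R$ and $(1+\delta)R$. Take weights $\lambda_j$ proportional to $\alpha_j\tau_j$. Then $Tx-b$ is a positive multiple of $Y=\sum\lambda_jY_j$, so $h(x)=\mathbb P(Y\le0)$.

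Suppose first that the rows are independent, and scale them so that $R_{ii}=1$. Coordinate $i$ of $Y_j$ has standard deviation $s_{ij}\in[1,1+\delta/2]$. Its mean is $-u_{ij}$ with $u_{ij}\ge0$, since $h(x_j)\ge1/2$.

Let $u_i$ and $s_i$ be the $\lambda$-averages of $u_{ij}$ and $s_{ij}$. Coordinate $i$ of $Y$ has mean $-u_i$ and standard deviation at most $s_i$. By Lemma 2.1,

$$F(x)\le\sum_i\psi(u_i,s_i)\le\sum_j\lambda_j\sum_i\psi(u_{ij},s_{ij})\le\Big(1+\frac{\delta^2}4\Big)\sum_j\lambda_jF(x_j)\le\rho .$$

In the general case take $Y'$ from Lemma 2.4. Here $t^2\le\varepsilon/16$, so $(1-t^2)^{-1}\le1+\varepsilon$. Lemma 2.3 gives $\mathbb P(Y'\le0)\ge p\ge1/2$. Lemma 2.2 then gives $\mathbb P(Y\le0)\ge p$. □

The lower bounds all use the following function. Fix $d\ge2$ and $p$, and let $z_0=\Phi^{-1}(p^{1/d})>0$. Choose a rational number $\zeta$ with

$$0\le\zeta<z_0,\qquad(z_0-\zeta)(z_0+m(z_0))<2.\tag{3.1}$$

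Define

$$g(s)=f(\zeta+1/s),\qquad G(s_1,\dots,s_d)=\sum_{i=1}^d g(s_i),\qquad s^*=\frac1{z_0-\zeta}.$$

Then $G(s^*,\dots,s^*)=\rho$. With $z=\zeta+1/s$, condition (3.1) gives, for $s$ near $s^*$,

$$g'(s)=\frac{m(z)}{s^2}>0,\qquad g''(s)=\frac{m(z)}{s^3}\left(\frac{z+m(z)}s-2\right)<0.\tag{3.2}$$

**Theorem 3.2.** *Let $1/2\le p<1$.*

*(i) For $0<\varepsilon\le1$, every $\kappa$-conditioned constraint of covariance rank $d$ has an $\varepsilon$-cover with at most*

$$2d\left(\frac{56\,\kappa L^2}{\sqrt\varepsilon}\right)^{d-1}$$

*members. For independent rows, $2d\,(7\kappa/\sqrt\varepsilon)^{d-1}$ members suffice.*

*(ii) For every $d\ge2$ there is a constraint of covariance rank $d$ on $X=\mathbb R^d\setminus\{0\}$, with $d$ independent rows, positive definite $C_i$ and $b_i=1$, that has the following property. For some $c>0$ and all sufficiently small $\varepsilon$, every $\varepsilon$-cover has at least $c\,\varepsilon^{-(d-1)/2}$ members.*

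*Proof.* (i) Let $\hat\Sigma(x)$ be $R_0^{-1/2}\Sigma(x)R_0^{-1/2}$ divided by its operator norm. These matrices lie on the unit sphere of a $d$-dimensional normed space and satisfy $\hat\Sigma(x)\succeq I/\kappa$.

Take $\delta$ from Theorem 3.1 and put $\eta=\delta/(3\kappa)$. Among the matrices $\hat\Sigma(x)$, $x\in X$, choose a maximal family $R_1,\dots,R_N$ with mutual distances greater than $\eta$. The balls of radius $\eta/2$ around them are disjoint and lie in the shell between the radii $1\pm\eta/2$. Comparing volumes,

$$N\le\frac{(1+\eta/2)^d-(1-\eta/2)^d}{(\eta/2)^d}\le2d\Big(1+\frac2\eta\Big)^{d-1}\le2d\Big(\frac{7\kappa}\delta\Big)^{d-1}.$$

Let $E_j$ consist of the points $x\in X\cap M(p^{1/(1+\varepsilon)})$ with $\|\hat\Sigma(x)-R_j\|\le\eta$. By maximality, the sets $E_j$ cover $X\cap M(p^{1/(1+\varepsilon)})$. On $E_j$ we have

$$(1-\delta/3)R_j\preceq\hat\Sigma(x)\preceq(1+\delta/3)R_j .$$

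Since $(1+\delta/3)/(1-\delta/3)\le1+\delta$, Theorem 3.1 shows that the sets $\operatorname{conv}E_j$ form an $\varepsilon$-cover.

(ii) Let $e_i$ be the unit vectors of $\mathbb R^d$, and take

$$\mu_i=-\zeta e_i,\qquad C_i=e_ie_i^\top+\eta I,\qquad b_i=1 .$$

For $\eta>0$ the $C_i$ are positive definite and linearly independent. As $\eta\downarrow0$, the function $F$ converges to $G$, together with two derivatives, uniformly near $(s^*,\dots,s^*)$. By (3.2) we can fix $\eta>0$, $c_0>0$ and a ball such that $F=\rho$ at its center and, throughout the ball,

$$\partial F/\partial x_d>0,\qquad\nabla^2F\preceq-c_0I .$$

By the implicit function theorem there is a fixed cube in $\mathbb R^{d-1}$ such that, for all small $\varepsilon$, the ball contains a graph over this cube on which $F=\rho/(1+\varepsilon)$.

Take the points of this graph that lie over a grid of mesh $\sqrt{8\rho\varepsilon/c_0}$. There are at least $c\,\varepsilon^{-(d-1)/2}$ of them, and all must be covered. Any two of them satisfy

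$$F\Big(\frac{x+y}2\Big)\ge\frac\rho{1+\varepsilon}+\frac{c_0}8\|x-y\|^2\ge\frac\rho{1+\varepsilon}+\rho\varepsilon>\rho .$$

Hence no convex subset of $M(p)$ contains two of them. □

The last step is the midpoint argument of Lubin, Vielma and Zadik [13]. As in their work, it also applies to mixed-integer convex formulations of any set between $M(p^{1/(1+\varepsilon)})$ and $M(p)$. The selected points need integer vectors that differ modulo $2$, so at least $\frac{d-1}2\log_2(1/\varepsilon)-O(1)$ integer variables are required. We do not claim that the dependence on $\kappa$ or $L$ in (i) is optimal.

We now turn to computation. In the *approximate feasibility problem* the rows are independent and $b$ is constant. The input consists of rational $\mu_i$, $C_i\succ0$, $b_i$, $p\in[1/2,1)$ and $\varepsilon\in(0,1]$, and a polytope $X$ given by rational inequalities. Its bit length is $\ell$. The task is either to find $x\in X$ with $h(x)\ge p$, or to report correctly that $X\cap M(p^{1/(1+\varepsilon)})$ is empty.

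We use the ellipsoid method in the following standard form [6, Section 4.3]. Suppose a convex function on a rational polytope has a known Lipschitz bound and can be evaluated to any precision in polynomial time. Then a point of the polytope that minimizes it within $\tau$ can be found in time polynomial in $\log(1/\tau)$ and in the encoding lengths of the polytope and the bound.

**Theorem 3.3.** *The approximate feasibility problem can be solved in time $\varepsilon^{-(d-1)/2}\ell^{O(d)}$, where $d=\dim\operatorname{span}\{C_1,\dots,C_r\}$.*

*Proof.* Add to $X$ the inequalities $\mu_i^\top x\le b_i$, which hold on $M(1/2)$. If $X$ is now empty, report infeasibility. If $0\in X$, return $0$, since then $h(0)=1$. Otherwise compute $K\ge2$, with $\log K$ polynomial in $\ell$, such that $K^{-1}\le x^\top C_ix\le K$ on $X$. Fix a rational $\delta\in[\sqrt\varepsilon/2,\sqrt\varepsilon]$.

We first construct a list of positive vectors $R\in\mathbb R^r$. For every $x\in X$, some listed $R$ and some $\lambda\in[K^{-1},K]$ will satisfy

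$$R_i\le\lambda^2x^\top C_ix\le(1+\delta)R_i,\qquad i=1,\dots,r.\tag{3.3}$$

The vectors $v=(x^\top C_ix)_i$ lie in the column space of a rational $r\times d$ matrix $U$ of rank $d$, computable from the $C_i$. Given $v$, choose the set $I$ of $d$ rows $U_i/v_i$ with the largest absolute determinant, as in Auerbach's lemma. By Cramer's rule, each row $U_i/v_i$ is a combination of the chosen ones with coefficients in $[-1,1]$.

Scale $v$ by a factor $\lambda^2$ so that its first coordinate in $I$ equals $1$. The other coordinates in $I$ lie in $[K^{-2},K^2]$. Round them, with relative error at most $\delta/(3d)$, to a fixed grid of $O(d\delta^{-1}\log K)$ floating point numbers.

These $d$ coordinates determine a vector $v'$ in the column space of $U$, and the bound on the coefficients gives $|v_i'/v_i-1|\le\delta/3$ for all $i$. Thus $R=v'/(1+\delta/3)$ satisfies (3.3). We enumerate all bases $I$ and all grid values, and keep the positive vectors. The list has at most $\binom rd\,O(d\delta^{-1}\log K)^{d-1}$ entries.

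For each listed $R$, consider

$$F_R(y,\lambda)=\sum_{i=1}^r\psi\left(\frac{\lambda b_i-\mu_i^\top y}{\sqrt{R_i}},\ \max\Big\{1,\sqrt{y^\top C_iy/R_i}\Big\}\right)$$

on the polytope $y\in\lambda X$, $K^{-1}\le\lambda\le K$. By Lemma 2.1, $F_R$ is convex and $F(y/\lambda)\le F_R(y,\lambda)$. The gradient of $\psi$ is bounded, so $F_R$ has a Lipschitz bound of polynomial bit length. It can be evaluated to any precision in polynomial time.

If $x\in X$ and $F(x)\le\rho/(1+\varepsilon)$, then (2.1) and (3.3) give, for some $R$ and $\lambda$,

$$F_R(\lambda x,\lambda)\le\frac{1+\varepsilon/4}{1+\varepsilon}\,\rho\le\Big(1-\frac{3\varepsilon}8\Big)\rho .$$

Minimize each $F_R$ within $\rho\varepsilon/16$, and evaluate the result to the same accuracy. If a value is certified to be at most $\rho$, return $y/\lambda$. Otherwise no such $x$ exists, and we report this. □

A linear objective is handled by bisection on its value.

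## 4 Application in Portfolio Optimization

Consider $n$ assets held over $K$ periods. The loss vectors of the periods are independent and normal, with means $\mu_i\le0$ and covariance matrices $C_i\succ0$. With a common loss limit $b$, the model of [19] reads

$$\begin{aligned}\text{(Problem }K\text{):}\quad&\text{minimize}\ \ b\\ &\text{subject to}\ \ \prod_{i=1}^K\Phi\left(\frac{b-\mu_i^\top x}{\sqrt{x^\top C_ix}}\right)\ge p,\\ &\qquad\qquad\ \ \sum_{j=1}^nx_j=1,\quad x\ge0,\quad b\ge0 .\end{aligned}$$

The limits $b_{i+1}=\alpha b_i$ used in [19] reduce to this form by rescaling the rows. That paper assumes $\mu_{i+1}=\alpha\mu_i$ and $C_{i+1}=\alpha^2C_i$.

Suppose instead that the means are arbitrary and that $C_{i+1}=\alpha^2C_i+W$, as in a mean-reverting variance forecast. Then $d\le2$ for every $K$. Theorem 3.3 and bisection on $b$ give a feasible solution whose value exceeds the optimum at level $p^{1/(1+\varepsilon)}$ by at most $\tau$. The time is $\varepsilon^{-1/2}$ times a polynomial in $\ell$ and $\log(1/\tau)$.

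The next theorem limits any improvement. The strong exponential time hypothesis (SETH) [8] asserts that there is no $\gamma'<1$ such that, for every $q$, satisfiability of $q$-CNF formulas in $\nu$ variables can be decided in time $O(2^{\gamma'\nu})$.

**Theorem 4.1.** *Fix $d\ge2$ and a rational $p\in[1/2,1)$.*

*(i) It is NP-hard to decide whether the optimal value of (Problem $d$) is at most $1$. For $d=2$ and $p\le0.8$, this holds even if all means are zero.*

*(ii) Under SETH, no algorithm solves the approximate feasibility problem in time $\varepsilon^{-\gamma}\ell^{O(1)}$ with $\gamma<(d-1)/2$. This holds even for the constraints of (Problem $d$) with $b=1$.*

*Proof.* We encode truth assignments as points near a strictly convex graph, following the idea of Matsui [15]. Local distributions in the style of Sherali and Adams [21] let us follow the graph to high order.

Put $k=d-1$. Near $(s^*,\dots,s^*)$, the equation $G=\rho$ determines $s_d$ as a smooth function of the other coordinates. Choose a rational point $s^0\in\mathbb R^k$ close to $(s^*,\dots,s^*)$, and define $Z$ near $0$ by

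$$G(s^0+a,Z(a))=\rho .$$

Differentiating twice and using (3.2),

$$g'(Z)\nabla^2Z=-\operatorname{diag}\big(g''(s_i^0+a_i)\big)-g''(Z)\nabla Z\nabla Z^\top\succ0 .$$

Fix positive rationals $c_0,c_0'$ with $c_0I\prec\frac12\nabla^2Z(0)\prec c_0'I$, and an integer $A\ge32\sqrt k\,c_0'/c_0$. These depend only on $d$ and $p$.

Let a $q$-CNF formula in $\nu$ variables be given, and fix an integer $\beta\ge q$. Implied constants and degrees of polynomials below may depend on $d,p,q,\beta$. We may assume that $\nu$ is large.

*Step 1: encoding.* Put $B=2^\beta$. After padding, divide the variables into $J=\lceil\nu/(k\beta)\rceil$ blocks of size $k\beta$. Identify an assignment of block $j$ with a vector $y_j\in\{0,\dots,B-1\}^k$. Define

$$\omega=\frac1{AB},\qquad\theta=\omega^{\lceil J/\beta\rceil},\qquad\Delta=\theta^2\omega^{2J},\qquad a(y)=\theta\sum_{j=1}^J\omega^jy_j .$$

Then $\theta$ is exponentially small in $\nu$, and $\|a(y)\|\le2\sqrt k\,\theta$.

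Let $Q$ be the Taylor polynomial of $Z$ at $0$ of degree $D=2\beta+2$, with coefficients rounded to rationals within $\theta\Delta$. It is computable in polynomial time. Indeed, $Z(0)$ is found by bisection, and the derivatives of $Z$ are fixed rational expressions in derivatives of $g$. Since $\theta^{D+1}\le\theta\Delta$,

$$|Q(a)-Z(a)|=O(\theta\Delta)\qquad\text{for }\|a\|\le2\sqrt k\,\theta.\tag{4.1}$$

*Step 2: a polytope of portfolios.* Introduce one asset for each pair $(I,\sigma)$, where $I$ is a set of $D$ blocks and $\sigma$ is an assignment of these blocks. The number $n$ of assets is polynomial in $\nu$. Put $\pi_I(\sigma)=\binom JDx_{I,\sigma}$. Let $P$ consist of the points of the simplex for which:

- all $\pi_I$ have the same total mass, which is then $1$;
- any two $\pi_I$ have the same marginal on their common blocks;
- $\pi_I(\sigma)=0$ whenever $\sigma$ falsifies a clause whose variables all lie in the blocks of $I$.

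These conditions have the form $Ex=0$, where $E$ has entries $0,\pm1$. A satisfying assignment gives a point of $P$ at which every $\pi_I$ is a point mass. If $P$ is empty, linear programming therefore shows the formula to be unsatisfiable. So assume $P\ne\emptyset$.

For polynomials in $y$ of degree at most $D$, define a linear functional $\tilde{\mathbb E}$ as follows. Evaluate each nonconstant monomial under one fixed $\pi_I$ that contains its blocks, and put $\tilde{\mathbb E}1=\sum x_{I,\sigma}$. The result is linear in $x$. For $x\in P$ and a polynomial involving at most $D$ blocks, it is an ordinary expectation.

For $x\in P$, put

$$\bar a=\tilde{\mathbb E}a(y),\qquad\xi_j=y_j-\tilde{\mathbb E}y_j,\qquad v_j=\tilde{\mathbb E}\|\xi_j\|^2,\qquad\mathcal V=\theta^2\sum_j\omega^{2j}v_j .$$

Let $y_j'$ be an independent copy of $y_j$. Both are integer vectors, so

$$\max\big\{\mathbb E\|\xi_j\|,\ \mathbb P(y_j\ne y_j')\big\}\le\mathbb E\|y_j-y_j'\|\le\mathbb E\|y_j-y_j'\|^2=2v_j.\tag{4.2}$$

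Suppose that $v_j<1/(2q)$ for all $j$. By (4.2), each block has a value of probability greater than $1-1/q$. The at most $q$ blocks of a clause take these values simultaneously with positive probability, so these values satisfy every clause. Consequently,

$$\text{if the formula is unsatisfiable, then }\mathcal V\ge\Delta/(2q)\text{ on }P.\tag{4.3}$$

*Step 3: a strict Jensen inequality.* We claim that

$$\tilde{\mathbb E}Q(a(y))\ge Q(\bar a)+\frac{c_0}2\mathcal V\qquad\text{on }P.\tag{4.4}$$

Expand $Q$ around $\bar a$ and substitute $a(y)-\bar a=\theta\sum\omega^j\xi_j$. Every resulting term involves at most $D$ blocks, so it can be estimated as an ordinary expectation. The linear terms vanish.

For large $\nu$ we have $c_0I\preceq\frac12\nabla^2Q(\bar a)\preceq c_0'I$. The quadratic terms with equal block indices therefore contribute at least $c_0\mathcal V$. By (4.2) and $\|\xi_j\|\le\sqrt kB$, the other quadratic terms have total absolute value at most

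$$2c_0'\theta^2\sum_{j<j'}\omega^{j+j'}\cdot2v_j\sqrt kB\le\frac{8c_0'\sqrt k}A\mathcal V\le\frac{c_0}4\mathcal V .$$

For each order $l$ with $3\le l\le D$, group the terms by their smallest block index $j$. Their total absolute value is

$$O\Big(\theta^l\sum_j\omega^jv_j\,(2\sqrt kB\omega^j)^{l-1}\Big)=O(\theta)\,\mathcal V .$$

This proves (4.4) for large $\nu$.

Put $c_1=c_0/(8q)$, and define linear forms $s_i(x)=u_i^\top x$ on the simplex by

$$(s_1,\dots,s_k)=s^0+\tilde{\mathbb E}a(y),\qquad s_d=\tilde{\mathbb E}Q(a(y))-c_1\Delta .$$

Each entry of $u_i$ differs from coordinate $i$ of $(s^0,Z(0))$ by at most $\theta$ times a polynomial in $\nu$. Thus the entries are positive and bounded, and $s(x)$ is uniformly close to $(s^0,Z(0))$ on the whole simplex.

At a point given by a satisfying assignment, (4.1) yields $s_d\le Z(\bar a)-c_1\Delta/2$. If the formula is unsatisfiable, then (4.1), (4.3) and (4.4) yield $s_d\ge Z(\bar a)+c_1\Delta/2$ throughout $P$. Since $g'(Z(0))>0$, there is a rational constant $c_2>0$ such that

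$$\begin{aligned}\min_{x\in P}G(s(x))&\le\rho-c_2\Delta&&\text{if the formula is satisfiable},\\ \min_{x\in P}G(s(x))&\ge\rho+c_2\Delta&&\text{otherwise}.\end{aligned}\tag{4.5}$$

*Step 4: the loss distributions.* Put $\Gamma=n^2n!/(\theta\Delta)$, and take

$$\mu_i=-\zeta u_i,\qquad C_i=u_iu_i^\top+\Gamma^2E^\top E+\theta\Delta I,\qquad b=1,\qquad\varepsilon=c_2\Delta/2 .$$

These data have polynomial bit length, with $\mu_i\le0$ and $C_i\succ0$. On the simplex, $F(x)=\sum_if(z_i(x))$, where

$$z_i(x)=\frac{1+\zeta s_i(x)}{\sqrt{s_i(x)^2+\Gamma^2\|Ex\|^2+\theta\Delta\|x\|^2}} .$$

Hence $F(x)\ge G(s(x))$ on the simplex, and $F(x)\le G(s(x))+O(\theta\Delta)$ on $P$. If the formula is satisfiable, (4.5) gives a portfolio with $F\le\rho-\varepsilon\le\rho/(1+\varepsilon)$.

Suppose the formula is unsatisfiable but some portfolio has $F(x)\le\rho$. Then $z_i(x)\ge z_0$ for some $i$, so $\Gamma\|Ex\|=O(1)$.

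We apply Hoffman's error bound, in the form given by [20, Theorem 10.5]. If a feasible system in $n$ variables has coefficients $0,\pm1$, then a point violating it by at most $\tau$ is within $n\cdot n!\,\tau$ of a solution in the maximum norm. This gives $x'\in P$ with $\|x-x'\|_1=O(\theta\Delta)$. Therefore

$$F(x)\ge G(s(x))\ge G(s(x'))-O(\theta\Delta)\ge\rho+c_2\Delta-O(\theta\Delta)>\rho,$$

a contradiction. So both exact and approximate feasibility at $b=1$ decide satisfiability.

*Step 5: conclusion.* Taking $q=\beta=3$ proves the first statement of (i). If $d=2$ and $p\le0.8$, then $z_0<1.26$ and

$$z_0(z_0+m(z_0))\le1.26^2+\sqrt2\,\phi(1)<2 .$$

Thus (3.1) permits $\zeta=0$, and all means vanish.

For (ii), observe that

$$\log_2\frac1\varepsilon=\frac{2\nu}k\Big(1+\frac1\beta\Big)\Big(1+\frac{\log_2A}\beta\Big)+O(1).$$

Let $0\le\gamma<k/2$ and fix $\gamma'\in(2\gamma/k,1)$. The constant $A$ does not depend on $q$ or $\beta$. For each $q$ we can therefore choose $\beta$ so large that $\varepsilon^{-\gamma}\ell^{O(1)}=O(2^{\gamma'\nu})$. An algorithm with this running time would contradict SETH. □

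In the instances with zero means, the condition $\mu_1/b_1=\mu_2/b_2$ of [19] holds. For $p\le0.8$, dropping only the proportionality of the covariances is thus enough for NP-hardness. The reduction uses an exponentially small $\varepsilon$. By Theorem 3.3, an inverse polynomial $\varepsilon$ would not suffice unless P = NP.

**Numerical Example.** The nonconvexity behind the lower bounds can be seen with two assets and two periods. Take $\mu_i=-e_i$, $C_i=e_ie_i^\top$ and $b=0.2$.

| Portfolio $x$ | $(0.2,\,0.8)$ | $(0.5,\,0.5)$ | $(0.8,\,0.2)$ |
|---|---|---|---|
| $h(x)$ | $\Phi(2)\Phi(1.25)\approx0.874$ | $\Phi(1.4)^2\approx0.845$ | $\Phi(1.25)\Phi(2)\approx0.874$ |

At $p=0.86$ the two outer portfolios are feasible and their average is not. This remains true when a small multiple of $I$ is added to each $C_i$.
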